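# Optimal data pooling for systems that do not share a rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $N$ systems is operated for $T$ periods, and each system is driven by $d$ Poisson streams of shocks or demands. Optimal data pooling for such fleets has been studied under a common unknown rate with a known prior. We drop both assumptions. We construct one policy that needs no prior, solves only single-system Markov decision processes, and is nearly Bayes optimal for every exchangeable prior on a compact range of positive rates. If the fleet contains $s$ distinct rate vectors, its lifetime regret per system is of order
$$\sqrt{T\min\{s,\,T^{(d-1)/2}\}/N},$$
up to logarithmic factors and a start-up cost that vanishes in $N$ and does not depend on $T$. We prove matching lower bounds. With one stream, arbitrary heterogeneity therefore leaves the worst-case growth of regret unchanged. With two or more streams it does not.

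**Keywords:** condition-based maintenance; data pooling; empirical Bayes; spare parts; regret

## 1. Introduction

A service provider who maintains a new type of machine has little data on each machine, but observes many machines at once. Pooling these observations is attractive. Yet machines of one type differ in load, environment and build quality, and the provider rarely knows how much. Merging all data ignores these differences, while treating each machine separately wastes most of the data. The provider needs to know how to pool in this situation and how much can be gained.

Drent, Drent and van Houtum [1] study the case in which all systems have the same Poisson rate, drawn from a known Gamma prior. They decompose the Bayesian Markov decision process (MDP) of the fleet into two-dimensional MDPs, derive the structure of optimal policies, and assess the savings numerically. The common rate is what makes their MDPs small, because one total count then summarizes all data. Under a general joint prior, the decision for one system depends on the counts of all $N$ systems. Moreover, a provider who lacks data is unlikely to know that prior.

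We show that neither assumption is needed. Our benchmark is the exact Bayes-optimal fleet policy for an arbitrary exchangeable prior, that is, a prior that is invariant under relabelling the systems. This covers a common rate, independent rates, hierarchical models and hidden subpopulations. A single decomposed policy competes with all these benchmarks at once.

In the maintenance literature, heterogeneous components have been studied for one system with a given population model [2, 3], and asymptotically for large failure thresholds [4]. Pooling has been studied for two known subpopulations [5] and for the choice of periodic maintenance intervals [6]. Gupta and Kallus [7] prove that pooling helps across unrelated one-stage optimization problems, and learn the best amount of shrinkage. Chen et al. [8] pool historical data in reinforcement learning, and Anderson et al. [9] apply empirical Bayes methods to Poisson inventories with many items.

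Our closest mathematical antecedent is Robbins's compound decision problem [10], with the permutation-invariant benchmark of [11, 12]. Sharp rates are known for Poisson estimation [13] and for classes of selection rules [14]. Han and Niles-Weed [15] and Liang and Han [16] bound the advantage of the permutation-invariant benchmark over rules that use only a unit's own observation. These results concern one decision per unit. In our problem, decisions change future states and data accumulate. After $t$ periods, the observable part of the rate distribution has about $t^{d/2}$ degrees of freedom. We show that the provider pays for only $t^{(d-1)/2}$ of them.

Our contributions are the following.

1. We give a prior-free pooling policy for a class of controlled systems that includes condition-based maintenance and capacitated spare parts inventories. For $d=1$ it solves two-dimensional MDPs.
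2. We bound its regret simultaneously for all exchangeable priors, fleet sizes and lifespans (Theorem 1). For identical systems, it nearly matches every symmetric pooling method on every fixed vector of rates (Corollary 1).
3. We show that the joint dependence on $N$, $T$, $s$ and $d$ is optimal up to logarithmic factors, and that the start-up cost cannot be removed (Theorem 2). Without pooling, the worst-case regret is at least of order $\sqrt T$. Optimal pooling divides this by $\sqrt{N/\min\{s,T^{(d-1)/2}\}}$.

Section 2 describes the model, and Section 3 states the policy and the main theorem. Section 4 develops the structural properties that Section 5 uses to prove it. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Model description

Let $N\ge1$ and $T\ge2$. System $i$ has an unknown rate vector $\lambda_i$ in a known box $\Theta=[\underline\lambda,\bar\lambda]^d$, where $\underline\lambda>0$. In period $t$ it receives an input $Z_{i,t}\in\mathbb N_0^d$ whose coordinates are Poisson with means $\lambda_i$. Given the rates, all coordinates of all inputs are independent. All inputs are observed. The count $K_{i,t}=Z_{i,1}+\dots+Z_{i,t}$ has law $p_t(\cdot\mid\lambda_i)$, where
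$$p_t(k\mid\lambda)=\prod_{r=1}^d e^{-t\lambda_r}\frac{(t\lambda_r)^{k_r}}{k_r!}.$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the sum, Euclidean and maximum norms.

Epoch $t\in\{1,\dots,T-1\}$ is the end of period $t$. System $i$ is then in one of at most $\bar x$ states, and the provider chooses one of finitely many feasible actions. State $x$, action $a$ and next input $z$ yield a cost $c^i_t(x,a,z)\in[0,1]$ and a next state $g^i_t(x,a,z)$. The state at epoch 1 is a given function of $Z_{i,1}$. Thus any decision taken before data exist is the same for all policies. Costs and dynamics may differ between systems and epochs.

**Assumption 1.** For each $i$ and $t$ there is an input $z^\circ$ with $|z^\circ|\le\bar z$ such that $g^i_t(x,a,z^\circ)$ does not depend on $(x,a)$.

In condition-based maintenance, $x\in\{0,\dots,\xi_i\}$ is the damage, $\xi_i$ denotes failure, and $a=1$ denotes replacement. If shocks of type $r$ cause a positive integer damage $v_r$, the next state is $\min\{\xi_i,(1-a)x+v\cdot z\}$. Assumption 1 holds because $\xi_i$ shocks cause a failure from any state. The case $d=v_1=1$ gives the dynamics of [1], and $d>1$ allows an unknown distribution of shock sizes. A terminal cost can be included in $c^i_{T-1}$. Section 6 treats spare parts.

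A policy $\pi$ chooses all actions from the observed history of the fleet, possibly with randomization. For a prior $P$ on $\Theta^N$, let $\mathcal C_P(\pi)$ be its expected total cost divided by $N$. Its regret is
$$R_P(\pi)=\mathcal C_P(\pi)-\inf_{\pi'}\mathcal C_P(\pi'). \tag{1}$$
The competitor $\pi'$ knows $P$ and sees all pooled data. For $1\le s\le N$, let $\mathcal P_s$ be the set of exchangeable priors under which the rates almost surely take at most $s$ distinct values. Then $\mathcal P_1$ is the common-rate model, and $\mathcal P_N$ contains every exchangeable prior.

## 3. Markov decision process formulation

Fix a prior, and let $\mathcal F_t$ be generated by all inputs up to period $t$. Put $V^i_T=0$ and
$$Q^i_t(x,a)=\mathbb E\big[c^i_t(x,a,Z_{i,t+1})+V^i_{t+1}(g^i_t(x,a,Z_{i,t+1}))\,\big|\,\mathcal F_t\big],\qquad V^i_t(x)=\min_aQ^i_t(x,a). \tag{2}$$
Actions do not affect inputs. By telescoping, the expected cost of system $i$ under any policy is therefore
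$$\mathbb E V^i_1(x_{i,1})+\sum_{t=1}^{T-1}\mathbb E\big[Q^i_t(x_{i,t},a_{i,t})-V^i_t(x_{i,t})\big]. \tag{3}$$
Hence it is optimal to minimize each $Q^i_t$ separately. This is the decomposition principle of [1]. It does not by itself give a usable policy, since $Q^i_t$ depends on the prior and on all $N$ counts.

**Remark 1.** Equation (2) uses the exact joint predictive law. Under a common random rate, the next inputs of different systems are correlated given the data, whereas the Bellman equations in [1] treat them as independent. The decomposition holds in either case.

We now define the policy $\hat\pi$. Let $\ell=1+\log(NT)$. Let $\Theta_0\subset\Theta$ be a grid of $O((NT)^d)$ points that comes within $1/(NT)$ of every point of $\Theta$. At epoch $t$, put $\bar k=\lceil2\bar\lambda t+\ell^2\rceil$. A *box* is a product of integer intervals inside $\{0,\dots,\bar k\}^d$. For a signed measure $G$ on $\Theta$, write
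$$f_G(k)=\int p_t(k\mid\lambda)\,G(d\lambda),\qquad f_G(B)=\sum_{k\in B}f_G(k).$$
Let $F(B)$ be the fraction of systems with $K_{i,t}\in B$. At every epoch the policy takes two steps.

*Step 1 (pool).* Using only $F$, choose a distribution $\tilde G$ on $\Theta_0$ that minimizes
$$\max_{\text{boxes }B}\Big|\sqrt{f_{\tilde G}(B)}-\sqrt{F(B)}\Big| \tag{4}$$
to within $1/N$. Set $\hat G=(1-1/N)\tilde G+(1/N)\,\mathrm{Uniform}(\Theta_0)$.

*Step 2 (decompose).* For each system, put $\hat V^i_T=0$ and solve, for $\tau=T-1,\dots,t$,
$$\hat V^i_\tau(x,k)=\min_a\sum_z\frac{\int p_1(z\mid\lambda)p_\tau(k\mid\lambda)\hat G(d\lambda)}{\int p_\tau(k\mid\lambda)\hat G(d\lambda)}\Big[c^i_\tau(x,a,z)+\hat V^i_{\tau+1}\big(g^i_\tau(x,a,z),k+z\big)\Big]. \tag{5}$$
Take the first minimizing action at $\tau=t$ in state $(x_{i,t},K_{i,t})$.

For fixed $d$, both steps have size polynomial in $N$ and $T$. A bound on (4) is a system of linear inequalities, so Step 1 is a bisection over linear programs. In Step 2 one may discard inputs with $\|z\|_\infty>2\bar\lambda+\ell^2$. This adds only a negligible term to (9) below.

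Throughout, $C$ and $c$ are positive constants that depend only on $d,\Theta,\bar x,\bar z$ and may change from line to line.

**Theorem 1.** *For all $N\ge1$, $T\ge2$, $1\le s\le N$ and $P\in\mathcal P_s$,*
$$R_P(\hat\pi)\le C\ell^C\sqrt{\frac{T\min\{s,T^{(d-1)/2}\}}{N}}+C\,\mathbf 1\{s>1\}\,N^{-c/\log\log(N+2)}. \tag{6}$$

The proof is in Section 5. The policy knows neither $P$ nor $s$. For $d=1$, the first term is $C\ell^C\sqrt{T/N}$ even if no two systems have the same rate.

There is also a consequence that involves no prior. Call a policy *symmetric* if relabelling the systems relabels its actions. Examples are no pooling, complete pooling, shrinkage towards the fleet mean, and hierarchical Bayes policies.

**Corollary 1.** *Suppose that all systems have the same costs and dynamics. Fix any rates in $\Theta^N$ with $s$ distinct entries. The cost per system of $\hat\pi$ exceeds that of any symmetric policy by at most the right side of (6), even if that policy was designed for these rates.*

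*Proof.* A symmetric policy has the same cost under every reordering of the rates, and $\hat\pi$ is symmetric. Apply Theorem 1 to a uniformly random reordering. ∎

## 4. Structural properties

We write $A\lesssim B$ for $A\le C\ell^CB$. A quantity is *negligible* if its absolute value is at most $Ce^{-c\ell^2}$, and $\eta$ denotes any such quantity. It stays negligible after multiplication by a fixed power of $NT$. We may assume that $\ell$ exceeds any given constant, since otherwise (6) follows from $R_P\le T$.

An exchangeable prior is a mixture of uniformly random reorderings of fixed vectors, and (1) is convex in $P$. We may therefore assume that the rates are a uniformly random reordering of fixed points $\theta_1,\dots,\theta_N$. Let $G$ be their empirical distribution. It has at most $s$ atoms.

Fix a system $i$, an epoch $t$, a state $x$ and an integer $1\le H\le\lceil\ell^2\rceil$. Extend the inputs beyond $T$ where needed. Write $K=K_{i,t}$, which has law $f_G$, and $\sigma=G-\hat G$. We compare three distributions for $\lambda_i$:

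- $\mu$ is the posterior of $G$ given $K$;
- $\hat\mu$ is the posterior of $\hat G$ given $K$;
- $\nu$ is the conditional law given $\mathcal F_t$ and the inputs of all *other* systems up to period $t+H$.

We write $\mu(D)=\int D\,d\mu$.

A *plan* $\alpha$ starts in state $x$ at epoch $t$. It chooses the next $\min\{H,T-t\}$ actions from the system's own subsequent inputs. Let $J_\alpha(\lambda)$ be its expected cost under rate $\lambda$. By sufficiency of the total count, $J_\alpha$ has the form
$$D(\lambda)=\sum_zh(z)\,p_H(z\mid\lambda),\qquad \sup|h|\le2H, \tag{7}$$
in fact with $0\le h\le H$. Differentiating (7) in $\lambda_r$ replaces $h$ by $H$ times its forward difference. So $D$ is entire, and for every multi-index $\gamma$ and every $\zeta\in\mathbb C^d$,
$$|\partial^\gamma D(\zeta)|\le2H(2H)^{|\gamma|}\exp\Big(H\sum_r(|\zeta_r|-\operatorname{Re}\zeta_r)\Big). \tag{8}$$

Choose a constant $\rho\in(0,1)$ such that $p_1(z\mid\lambda)\ge1-\rho$ whenever $|z|\le\bar z$ and $\lambda\in\Theta$. The first lemma reduces the control problem to the choice of a plan, by the standard span contraction argument [17].

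**Lemma 1.** *Let $\hat a$ be the action of $\hat\pi$ in state $x$. There is an $\mathcal F_t$-measurable plan $\hat\alpha$ such that*
$$\hat\mu(J_{\hat\alpha})\le\min_\alpha\hat\mu(J_\alpha)+C\rho^H, \tag{9}$$
$$\mathbb E\big[Q^i_t(x,\hat a)-V^i_t(x)\big]\le C\rho^H+\Delta,\qquad \Delta:=\mathbb E\big[\nu(J_{\hat\alpha})-\min_\alpha\nu(J_\alpha)\big]. \tag{10}$$

*Proof.* See Appendix A.1. ∎

The benchmark can learn about a system by eliminating rates that it attributes to other systems. The next lemma limits this advantage when the rates are close together. Let $\mu p_L=\int p_L(\cdot\mid\lambda)\mu(d\lambda)$, and let TV denote total variation distance.

**Lemma 2.** *Let the rates of $n$ systems be a uniformly random reordering of $n$ points in a rectangle inside $\Theta$ with sides at most $w$. Define $\mu$ and $\nu$ for one system of this fleet as above. For every integer $L\ge H$,*
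$$\mathbb E\,\mathrm{TV}(\nu p_L,\mu p_L)\le Ce^{dHw}\big(1+w\sqrt{t+H+L}\big)^{(d+2)/2}\,n^{-1/2}.$$

*Proof.* See Appendix A.2. ∎

Call epoch $t$ *late* if $t\ge\ell^{10}$. At late epochs we take $H=\lceil\ell^2\rceil$ and $\delta=\ell^2/\sqrt t$, so that $H\delta\le2/\ell$. The Poisson tail bound gives, for every $\lambda\in\Theta$,
$$\mathbb P\big(\|K/t-\lambda\|_\infty>\delta\ \big|\ \lambda_i=\lambda\big)\le Ce^{-c\ell^4}. \tag{11}$$
Tile $\mathbb R^d$ by a lattice of half-open cubes of side $\delta$. A *cell* is one of these cubes that lies within maximum-norm distance $\delta$ of $\Theta$. For a cell $I$ with centre $\lambda_I$, put $I^+=\{\lambda:\|\lambda-\lambda_I\|_\infty\le4\delta\}$.

**Lemma 3.** *(i) At every epoch there is an event $\mathcal E$, whose complement has negligible probability, on which all boxes satisfy*
$$|f_\sigma(B)|\lesssim\sqrt{f_G(B)/N}+1/N.$$
*(ii) At a late epoch, $\hat\mu(\Theta\setminus I^+)$ is negligible whenever $K/t\in I$.*

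*Proof.* See Appendix A.3. ∎

The following lemma is the reason that one dimension is saved. Within a cell, the choice between good plans matters only to the extent that the optimal cost is curved there. Although there are about $\delta^{-d}$ cells, their total curvature is only about $\delta^{1-d}$. Call a plan *good for $I$* if it is within $\delta^2$ of optimal for some distribution that puts mass at most $\delta^2$ outside $I^+$.

**Lemma 4.** *At a late epoch there are deterministic numbers $\kappa_I\ge H^3\delta$ with*
$$\max_I\kappa_I\lesssim1,\qquad\sum_I\kappa_I\lesssim\delta^{1-d}, \tag{12}$$
*such that, for any two plans $\alpha,\alpha'$ that are good for $I$, the difference $D=J_\alpha-J_{\alpha'}$ satisfies*
$$|D(\zeta)|\le C\delta\kappa_I\,e^{|\zeta-\lambda_I|/\delta}\qquad\text{for all }\zeta\in\mathbb C^d. \tag{13}$$

*Proof.* See Appendix A.4. ∎

Finally, a good fit to the present counts near a cell suffices to compare the future costs of good plans in that cell. We start from the identity behind the Good–Toulmin series [18],
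$$\frac{\lambda^\gamma}{\gamma!}\,p_t(k\mid\lambda)=\binom{k+\gamma}{\gamma}t^{-|\gamma|}\,p_t(k+\gamma\mid\lambda). \tag{14}$$

**Lemma 5.** *At a late epoch, let $k/t\in I$, and let $D$ satisfy (7) and (13). Then*
$$\Big|\int D(\lambda)p_t(k\mid\lambda)\,\sigma(d\lambda)\Big|\lesssim\delta\kappa_I\,(t\delta)^{-d}\max_{\text{boxes }B\subset tI^+}|f_\sigma(B)|+\eta.$$

*Proof.* See Appendix A.5. ∎

## 5. Regret analysis

*Proof of Theorem 1.* The summands in (3) are nonnegative, and there are at most $\bar x$ states. It therefore suffices to bound the right side of (10) uniformly in $i$ and $x$, and to sum over $t$. We may choose $H$ separately for each epoch.

If $D$ is a difference of two plan costs, then $\tilde D=D-\hat\mu(D)$ has the form (7). Bayes' rule gives
$$(\mu-\hat\mu)(D)=\frac1{f_G(K)}\int\tilde D(\lambda)\,p_t(K\mid\lambda)\,\sigma(d\lambda). \tag{15}$$
Suppose that the integral has absolute value at most a deterministic $\beta$ whenever $\mathcal E$ occurs and $K$ lies in a set $A$. Since $K$ has law $f_G$, the contribution of $\{K\in A\}$ to the expectation of (15) is then at most $\beta\,\#A+\eta$. This holds however $D$ and $\hat G$ depend on the data.

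**Late epochs.** For a cell $I$, put $m_I=G(I^+)+\mathbb P(K/t\in I^+)$. We claim that
$$\mathbb E\Big[\mathbf 1\{K/t\in I\}\big(\nu(J_{\hat\alpha})-\min_\alpha\nu(J_\alpha)\big)\Big]\lesssim\delta\kappa_I\sqrt{m_I/N}+\eta. \tag{16}$$

Reveal in addition the set $\mathcal S=\{j:\lambda_j\in I^+\}$ and the rates of all systems outside it. Let $\nu'$ be the resulting conditional law of $\lambda_i$. By Jensen's inequality, replacing $\nu$ by $\nu'$ can only increase the left side of (16). By (11), the event $i\notin\mathcal S$ contributes a negligible amount. We work on the event $\{K/t\in I,\ i\in\mathcal S\}$.

Let $\mu'$ be $\mu$ conditioned on $I^+$. Let $\alpha'$ be optimal for $\nu'$, and set $D=J_{\hat\alpha}-J_{\alpha'}$. The plan $\alpha'$ is good for $I$. So is $\hat\alpha$, by (9) and Lemma 3(ii). Hence $D$ satisfies (13), and $\nu'(D)\le C\delta\kappa_I$. This proves (16) when $m_I\le1/N$. Otherwise, (9) gives
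$$\nu'(D)\le(\nu'-\mu')(D)+(\mu'-\mu)(D)+(\mu-\hat\mu)(D)+\eta. \tag{17}$$

*First term.* Represent $D$ by $h$ as in (7). For $y\in\mathbb N_0^d$, let $h_1(y)$ be the mean of $h$ at a vector of independent $\mathrm{Binomial}(y_r,H/t)$ variables. Poisson thinning gives
$$D(\lambda)=\sum_yh_1(y)\,p_t(y\mid\lambda).$$
Le Cam's inequality [19] states that $\mathrm{Binomial}(y,q)$ is within total variation $yq^2$ of $\mathrm{Poisson}(yq)$. Thus, for $\|y/t-\lambda_I\|_\infty\le5\delta$,
$$|h_1(y)|\le|D(y/t)|+CH^3/t\le C\delta\kappa_I.$$
By (11), the remaining $y$ have negligible probability under any $\lambda\in I^+\cap\Theta$. Therefore
$$|(\nu'-\mu')(D)|\le C\delta\kappa_I\,\mathrm{TV}(\nu'p_t,\mu'p_t)+\eta.$$

Given $\mathcal S$ and the rates outside it, the $n=NG(I^+)$ systems in $\mathcal S$ carry a uniformly random reordering of the rates in $I^+$. The measures $\mu'$ and $\nu'$ are the two posteriors of Lemma 2 for this smaller fleet. Drop the indicator of $K/t\in I$ and apply that lemma with $w=8\delta$ and $L=t$. Since $\mathbb P(i\in\mathcal S)=n/N$, the first term contributes
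$$\lesssim\delta\kappa_I\,\frac nN\,n^{-1/2}+\eta\ \le\ \delta\kappa_I\sqrt{m_I/N}+\eta.$$

*Second term.* This is at most $2H\mu(\Theta\setminus I^+)$. It contributes at most $2H\,\mathbb P(K/t\in I,\ \lambda_i\notin I^+)$, which is negligible.

*Third term.* Lemma 3(ii) gives $|\hat\mu(D)|\le C\delta\kappa_I$, so $\tilde D$ also satisfies (13). At most $C(t\delta)^d$ values of $k$ have $k/t\in I$. By (15), Lemma 5 and Lemma 3(i), the third term contributes $\lesssim\delta\kappa_I(\sqrt{m_I/N}+1/N)+\eta$. Since $m_I>1/N$, this proves (16).

We now sum over cells. The sets $I^+$ have bounded overlap, so $\sum_Im_I\le C$. By Cauchy–Schwarz and (12),
$$\sum_I\kappa_I\sqrt{m_I}\le C\Big(\sum_I\kappa_I^2\Big)^{1/2}\lesssim\delta^{(1-d)/2}\le t^{(d-1)/4}.$$
Also, $m_I$ is negligible unless an atom of $G$ lies within $5\delta$ of $\lambda_I$ in the maximum norm. There are at most $Cs$ such cells, so the same sum is $\lesssim\sqrt s$. The event that $K/t$ lies in no cell has negligible probability, and $\rho^H$ is negligible. Consequently,
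$$C\rho^H+\Delta\lesssim\sqrt{\frac{\min\{s,t^{(d-1)/2}\}}{Nt}}.$$
Summing over late epochs gives the first term of (6).

**Early epochs.** There are at most $\ell^{10}$ of these. Each contributes at most $1/(1-\rho)$ to the sum in (3), as shown in Appendix A.1. If $T\ge N$, the first term of (6) absorbs them. Assume therefore that $T<N$, so that $\ell\le1+2\log N$.

Let $\alpha'$ be optimal for $\nu$, and put $D=J_{\hat\alpha}-J_{\alpha'}$. By (9),
$$\Delta\le C\rho^H+\mathbb E(\nu-\mu)(D)+\mathbb E(\mu-\hat\mu)(D). \tag{18}$$
Here $\bar k\lesssim1$, and counts outside $\{0,\dots,\bar k\}^d$ have negligible probability under every rate. On $\mathcal E$ we thus have $|f_\sigma(y)|\lesssim N^{-1/2}$ for every $y$. To bound the last term of (18), it suffices to bound the integral in (15) on $\mathcal E$ for $\|K\|_\infty\le\bar k$.

*Case $s>1$.* Lemma 2 with $n=N$ and $L=H$ shows that the middle term of (18) is $\lesssim e^{CH}N^{-1/2}$.

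Expand $\tilde D$ at zero through total degree $q-1$, where $q=\lceil C_0H\rceil$. By (8), for a large enough constant $C_0$, the remainder on $\Theta$ is at most
$$2H(2Hd\bar\lambda)^q/q!\le2He^{-H}.$$
By (14), the polynomial part contributes a linear combination of at most $q^d$ values $f_\sigma(K+\gamma)$. Each coefficient has absolute value at most $2H(2H(\bar k+q))^q\le\ell^{CH}$. Hence
$$\Delta\lesssim\rho^H+e^{-H}+\ell^{C_1H}N^{-1/2}$$
for a constant $C_1$. Choose $H=\lfloor\log N/(4C_1\log\ell)\rfloor$. The sum over early epochs is then at most $CN^{-c/\log\log(N+2)}$.

*Case $s=1$.* Now $G=\mu=\nu$ is a point mass at some $\theta$, and the middle term of (18) vanishes. Take $H=\lceil\ell^2\rceil$. The first two derivatives of $\tilde D(\lambda)p_t(K\mid\lambda)$ are $\lesssim1$ on $\Theta$. By Taylor's formula at $\theta$, the integral in (15) has absolute value
$$\lesssim\Big\|\int(\lambda-\theta)\,\sigma(d\lambda)\Big\|+\Big|\int\|\lambda-\theta\|^2\,\sigma(d\lambda)\Big|.$$
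These integrals are bounded linear combinations of the first two factorial moments of $f_\sigma$, and so are $\lesssim N^{-1/2}$. The early epochs therefore contribute $\lesssim N^{-1/2}$, which the first term of (6) absorbs. ∎

## 6. An application to spare parts inventory systems

Consider warehouses with finite storage capacity, where each of $d$ failure modes consumes the same spare part. The state $x$ is the stock on hand, and the action $a\ge x$ is the level after ordering. Backorders are cleared at the next epoch, so the next state is $(a-|z|)^+$. Assumption 1 holds because a large demand empties the warehouse. Ordering, holding and backorder costs are linear, as in [1]. They become bounded after subtracting a multiple of $|z|$, which does not affect regret, and can then be rescaled to $[0,1]$.

The simplest instance already shows that Theorem 1 is sharp. Take capacity one, no initial stock, no ordering cost, unit holding and backorder costs, and $\Theta=[1/(4d),1]^d$. After subtracting $|z|$, the cost of a period is
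$$a\,\big(2\cdot\mathbf 1\{z=0\}-1\big),\qquad a\in\{0,1\}. \tag{19}$$

**Theorem 2.** *In this instance, the following hold for every policy $\pi$.*

*(i) For all $N\ge1$, $T\ge100$ and $1\le s\le N$,*
$$\sup_{P\in\mathcal P_s}R_P(\pi)\ge c\sqrt{\frac{T\min\{s,T^{(d-1)/2}\}}N}.$$

*(ii) If $T\ge100$ and each system's actions depend only on its own inputs, then $\sup_{P\in\mathcal P_1}R_P(\pi)\ge c\sqrt T$.*

*(iii) If $N$ is large enough and $s,T\ge\log N$, then $\sup_{P\in\mathcal P_s}R_P(\pi)\ge N^{-3/\log\log N}$.*

*Proof.* See Appendix A.6. ∎

Table 1 summarizes the two theorems. With a single stream, the gain from pooling is a factor $\sqrt N$ whatever the heterogeneity. With several streams, the mix of failure modes can identify subpopulations that must be learned separately. Pooling then improves the worst-case order only when $N$ is large compared with $T^{(d-1)/2}$.

**Table 1.** Optimal worst-case regret per system, up to logarithmic factors and the start-up cost.

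| Fleet | Regret |
|---|---|
| Common rates, any $d$ | $\sqrt{T/N}$ |
| Arbitrary rates, $d=1$ | $\sqrt{T/N}$ |
| Arbitrary rates, $d\ge2$ | $\min\{\sqrt T,\ T^{(d+1)/4}/\sqrt N\}$ |

## 7. Conclusion

Data can be pooled nearly optimally without a common rate and without a prior. The provider fits a distribution of rates to the counts of the fleet, and then solves one MDP per system. The cost of not knowing the population is that of learning $\min\{s,T^{(d-1)/2}\}$ separate parameters, and in the worst case no policy pays less.

The analysis has limits. Its constants and logarithmic factors are large, so it gives orders of growth and not numerical savings. The lower bounds are proved for the spare parts instance, and particular systems may be easier. Rates must lie in a compact range away from zero, so the Gamma prior of [1] is covered only after truncation. Rates near zero, and observations that are censored by the actions, remain open.

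## Appendix A. Proofs

### A.1. Proof of Lemma 1

Drop the index $i$. The *span* of a function is its maximum minus its minimum. Given any history, the next input equals $z^\circ$ with probability at least $1-\rho$, and then all state-action pairs lead to the same state. Backward induction shows that $Q_\tau$ and $V_\tau$ have span at most $1/(1-\rho)$.

Define $Q^H$ and $V^H$ by (2), with terminal value zero at epoch $\min\{t+H,T\}$. If $V_{\tau+1}-V^H_{\tau+1}$ always has span at most $b$, then $Q_\tau-Q^H_\tau$ has span at most $\rho b$. The same bound holds for $V_\tau-V^H_\tau$, whose values lie between the extremes of $Q_\tau-Q_\tau^H$. Hence $Q_t-Q^H_t$ has span at most $\rho^H/(1-\rho)$.

This argument also applies to (5). Let $\hat\alpha$ take action $\hat a$ and then act optimally in the truncated version of (5). That truncated MDP has value $\min_\alpha\hat\mu(J_\alpha)$, which proves (9).

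For (10), the span bound gives
$$Q_t(x,\hat a)-V_t(x)\le C\rho^H+Q^H_t(x,\hat a)-V^H_t(x).$$
Since $\hat\alpha$ is a feasible continuation, $\mathbb EQ^H_t(x,\hat a)\le\mathbb E\nu(J_{\hat\alpha})$. Conditional on the information that defines $\nu$, the policy attaining $V^H_t(x)$ is a plan. Given that information and $\lambda_i$, the system's own future inputs are still independent Poisson variables. Thus $\mathbb EV^H_t(x)\ge\mathbb E\min_\alpha\nu(J_\alpha)$. ∎

### A.2. Proof of Lemma 2

We use the following result of Han and Niles-Weed [15, Theorem 1.2(3)]. Let $P_1,\dots,P_n$ belong to a family of distributions. Let $\mathbb P_n$ be the law of a uniformly random reordering of independent draws from them, and let $\mathbb Q_n=(n^{-1}\sum_jP_j)^{\otimes n}$. Then
$$1+\chi^2(\mathbb P_n\|\mathbb Q_n)\le(1+\mathsf D)^{1+\mathsf C}.$$
Here $\mathsf D$ is the supremum of the $\chi^2$ divergence between two members of the family. The number $\mathsf C$ is the supremum, over mixing distributions, of the mean $\chi^2$ divergence of a member from the mixture.

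Apply this to $p_{t'}(\cdot\mid\lambda)$, with $t'=t+H+L$ and $\lambda$ in the rectangle. Direct calculation gives $\log(1+\mathsf D)\le dt'w^2/\underline\lambda$. Also
$$1+\mathsf C\le\sum_k\sup_\lambda p_{t'}(k\mid\lambda)\le\big(1+w\sqrt{t'/\underline\lambda}\big)^d.$$
The last bound follows coordinate by coordinate from $\sum_k|\partial_\lambda p_{t'}(k\mid\lambda)|\le\sqrt{t'/\lambda}$. Since $\mathrm{KL}\le\log(1+\chi^2)$, we obtain
$$\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\le b:=C(1+w\sqrt{t'})^{d+2}.$$

The next entropy step follows an idea of [20]. Let system 1 be the distinguished system, and put $Y_j=K_{j,t+H}$ and $X_j=K_{j,t'}-Y_j$. By sufficiency, the joint law of the pairs $(X_j,Y_j)$ also has divergence at most $b$ from the product of its marginals. With Ent denoting Shannon entropy, exchangeability gives
$$n\,\mathrm{Ent}(X_1\mid Y)\ge\mathrm{Ent}(X,Y)-\mathrm{Ent}(Y)\ge n\,\mathrm{Ent}(X_1\mid Y_1)-b.$$

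Let $\mu_z$ and $\nu_z$ be the updates of $\mu$ and $\nu$ after system 1 receives total input $z$ in the next $H$ periods. They are the conditional laws of $\lambda_1$ given $Y_1$ and given $Y$, respectively. Define
$$\varepsilon=\sum_z(\nu p_H)(z)\,\mathrm{TV}(\nu_zp_L,\mu_zp_L).$$
The entropy bound and Pinsker's inequality give $\mathbb E\varepsilon\le\sqrt{b/(2n)}$.

It remains to remove the extra $H$ observations of system 1. Put $A=\mathrm{TV}(\nu p_H,\mu p_H)$. Since $\nu=\sum_z(\nu p_H)(z)\nu_z$, and likewise for $\mu$,
$$\mathrm{TV}(\nu p_L,\mu p_L)\le\varepsilon+A.$$
Now repeat this comparison with $p_H$ in place of $p_L$. By thinning, the first term is still at most $\varepsilon$. Moreover, every $\mu_zp_H$ dominates $e^{-dHw}p_H(\cdot\mid\lambda^-)$, where $\lambda^-$ is the lower corner of the rectangle. So the kernel $z\mapsto\mu_zp_H$ contracts total variation by the factor $1-e^{-dHw}$. Hence $A\le\varepsilon+(1-e^{-dHw})A$, that is, $A\le e^{dHw}\varepsilon$. Taking expectations completes the proof. ∎

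### A.3. Proof of Lemma 3

(i) The estimator (4) is a variance-stabilized version of the minimum distance estimator of [21]. The fraction $F(B)$ does not depend on the labelling. It is thus distributed as an average of $N$ independent Bernoulli variables, with mean $f_G(B)$. Chernoff's bound, together with $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\ge(\sqrt q-\sqrt p)^2$, gives
$$\mathbb P\Big(\big|\sqrt{F(B)}-\sqrt{f_G(B)}\big|>\ell/\sqrt N\Big)\le2e^{-\ell^2}.$$
Let $\mathcal E$ be the event that no box has such a deviation. There are polynomially many boxes, so its complement has negligible probability.

The squared Hellinger distance between $p_t(\cdot\mid\lambda)$ and $p_t(\cdot\mid\lambda')$ is at most $Ct\|\lambda-\lambda'\|^2$. Rounding $G$ to $\Theta_0$ therefore changes each $\sqrt{f_G(B)}$ by at most $C/\sqrt N$. Passing from $\tilde G$ to $\hat G$ changes each square root by at most $1/\sqrt N$. By the choice of $\tilde G$, on $\mathcal E$ we have
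$$\big|\sqrt{f_{\hat G}(B)}-\sqrt{f_G(B)}\big|\le C\ell/\sqrt N,$$
which implies (i).

(ii) On $\Theta$, the function $\log p_t(K\mid\cdot)$ has gradient $O(t)$ and Hessian at most $-ct$ times the identity. Its maximizer $\lambda^\circ$ is the projection of $K/t$ on $\Theta$, so $\|\lambda^\circ-\lambda_I\|_\infty\le3\delta$. By strong concavity, the likelihood on $\Theta\setminus I^+$ is at most $e^{-c\ell^4}p_t(K\mid\lambda^\circ)$. The grid point nearest to $\lambda^\circ$ has likelihood at least $c\,p_t(K\mid\lambda^\circ)$ and $\hat G$-mass at least $1/(N\,\#\Theta_0)$. Bayes' rule gives (ii). ∎

### A.4. Proof of Lemma 4

Put $M=8dH^3$. By (8), the gradient and Hessian of every $J_\alpha$ have norm at most $M$ on the positive orthant. Let $J_*=\min_\alpha J_\alpha$. Then $W(\lambda)=M\|\lambda\|^2/2-J_*(\lambda)$ is a supremum of convex functions, hence convex. It is $CM$-Lipschitz near $\Theta$. With $e_r$ the unit vectors, define
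$$\kappa_I=M\delta+\frac1\delta\sum_{r=1}^d\big[W(\lambda_I+5d\delta e_r)-2W(\lambda_I)+W(\lambda_I-5d\delta e_r)\big].$$
Then $M\delta\le\kappa_I\le CM$. Along a line of cells in direction $e_r$, the $r$th second differences telescope to at most $CM\delta$. There are $O(\delta^{1-d})$ such lines and $O(\delta^{-d})$ cells. This proves (12).

Subtract from $W$ a supporting affine function at $\lambda_I$. The result is convex and nonnegative, and it is at most $\delta\kappa_I$ at each point $\lambda_I\pm5d\delta e_r$. The convex hull of these points contains the cube $I'=\{\lambda:\|\lambda-\lambda_I\|_\infty\le5\delta\}$. Since $M\delta^2\le\delta\kappa_I$, there is an affine function $A$ with
$$|J_*-A|\le C\delta\kappa_I\quad\text{on }I'.$$

Suppose that $\psi=J_\alpha-A$ satisfies $\psi(\lambda')\le C\delta\kappa_I$ at some $\lambda'\in I^+$. We know that $\psi\ge-C\delta\kappa_I$ on $I'$. A step of length $\delta$ from $\lambda'$ against the gradient stays in $I'$, so
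$$-C\delta\kappa_I\le\psi(\lambda')-\delta\|\nabla\psi(\lambda')\|+M\delta^2/2.$$
Together with the Hessian bound, this gives
$$|\psi|\le C\delta\kappa_I\quad\text{and}\quad\|\nabla\psi\|\le C\kappa_I\qquad\text{on }I^+. \tag{20}$$

In particular, (20) holds for a plan $\alpha_0$ that is optimal at $\lambda_I$. Now let $\alpha$ be good for $I$, with associated distribution $\mu_0$. Then
$$\int_{I^+}(J_\alpha-J_{\alpha_0})\,d\mu_0\le(1+H)\delta^2,\qquad\mu_0(I^+)\ge1/2.$$
So $J_\alpha-A\le C\delta\kappa_I$ somewhere in $I^+$, and (20) holds for $\alpha$ too.

The difference $D$ of two good plan costs thus has $|D(\lambda_I)|\le C\delta\kappa_I$ and $\|\nabla D(\lambda_I)\|\le C\kappa_I$. Put $y=|\zeta-\lambda_I|/\delta$. Taylor's formula on the complex segment from $\lambda_I$ to $\zeta$, with (8), gives
$$|D(\zeta)|\le C\delta\kappa_I\big(1+y+y^2e^{2H\delta y}\big).$$
Since $2H\delta\le1/2$, this implies (13). ∎

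### A.5. Proof of Lemma 5

We express $D(\lambda)p_t(k\mid\lambda)$, up to a negligible error, as the mean of a slowly varying function of the count that is supported near $k$. Hats denote Fourier series in this proof.

*An exact representation.* Set $u(\gamma)=\binom{k+\gamma}\gamma t^{-|\gamma|}\,\partial^\gamma D(0)$ for $\gamma\in\mathbb N_0^d$. By (14),
$$D(\lambda)p_t(k\mid\lambda)=\sum_\gamma u(\gamma)\,p_t(k+\gamma\mid\lambda). \tag{21}$$
By (8) and $k_r\le Ct$,
$$\sum_\gamma|u(\gamma)|e^{|\gamma|}\le2H\prod_r(1-2eH/t)^{-(k_r+1)}\le e^{C\ell^2}. \tag{22}$$
Let $\Gamma_1,\dots,\Gamma_d$ be independent Gamma variables with shapes $k_r+1$ and rate $t$. Their moments give
$$\hat u(\omega):=\sum_\gamma u(\gamma)e^{\mathrm i\omega\cdot\gamma}=\mathbb E\,D\big(\Gamma_1e^{\mathrm i\omega_1},\dots,\Gamma_de^{\mathrm i\omega_d}\big).$$
For $\|\omega\|_\infty\le3\delta$ we have $|\Gamma_re^{\mathrm i\omega_r}-\lambda_{I,r}|\le|\Gamma_r-\mathbb E\Gamma_r|+C\delta$. The Gamma moment generating function gives $\mathbb Ee^{|\Gamma_r-\mathbb E\Gamma_r|/\delta}\le2e^{C/(t\delta^2)}\le C$. Hence, by (13),
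$$|\hat u(\omega)|\le C\delta\kappa_I\qquad\text{for }\|\omega\|_\infty\le3\delta. \tag{23}$$

*Smoothing.* On $\mathbb Z^d$ define
$$\phi(y)=e^{-\|y\|^2/(2t)}\prod_r\frac{\sin(2\delta y_r)}{\pi y_r},\qquad U(y)=\sum_\gamma u(\gamma)\,\phi(y-k-\gamma),$$
where the fraction equals $2\delta/\pi$ at $y_r=0$. The value $\hat\phi(\omega)$ is the probability that $\omega+X\in[-2\delta,2\delta]^d$ modulo $2\pi$, where $X$ has independent $N(0,1/t)$ coordinates. It is within $Ce^{-c\ell^4}$ of one for $\|\omega\|_\infty\le\delta$, and of zero for $3\delta\le\|\omega\|_\infty\le\pi$. We deduce three facts.

(a) *Uniformly on $\Theta$, the sum $\sum_yU(y)p_t(y\mid\lambda)$ differs negligibly from $D(\lambda)p_t(k\mid\lambda)$.* The Fourier series of $p_t(\cdot\mid\lambda)$ has modulus at most $e^{-ct\|\omega\|^2}$ on $[-\pi,\pi]^d$. Convolution with the even function $\phi$ therefore changes each of its values by at most $Ce^{-c\ell^4}$. Now use (21) and (22).

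(b) *$U(y)$ is uniformly negligible for $\|y-k\|_\infty>2t\delta$.* Terms with $|\gamma|\le t\delta$ have $|\phi(y-k-\gamma)|\le e^{-\ell^4/2}$, so their sum is negligible by (22). The other terms sum to at most $e^{C\ell^2-t\delta}$, and $t\delta\ge\ell^7$.

(c) *The mixed forward difference satisfies $|\nabla_1\cdots\nabla_dU|\le C\delta\kappa_I\,\delta^{2d}+\eta$.* By Fourier inversion, it is at most $\int_{[-\pi,\pi]^d}\prod_r|\omega_r|\,|\hat u|\,|\hat\phi|\,d\omega$. Use (23) where $\|\omega\|_\infty\le3\delta$, and (22) with the bound on $\hat\phi$ elsewhere.

*Summation by parts.* Let $B_0=\{y:\|y-k\|_\infty\le2t\delta\}$, which is a box inside $tI^+$, and let $y^-$ be its lower corner. By (b), facts (a) and (c) remain true for $U_0=U\mathbf 1_{B_0}$. We have
$$\sum_yU_0(y)f_\sigma(y)=(-1)^d\sum_{y\in B_0}(\nabla_1\cdots\nabla_dU_0)(y)\;f_\sigma([y^-,y]).$$
The last sum has at most $C(t\delta)^d$ terms. Since $\delta^{2d}(t\delta)^d=\ell^{8d}(t\delta)^{-d}$, the lemma follows. ∎

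### A.6. Proof of Theorem 2

**(i)** We use Assouad's method [22]. Let $L$ be a large constant. Choose $m$ probability vectors $q_1,\dots,q_m$ with all coordinates at least $1/(2d)$ and pairwise distances at least $L/\sqrt T$. The simplex has dimension $d-1$, so we can arrange that
$$c\min\{s,T^{(d-1)/2}\}\le m\le s.$$
Put $u=c_0\sqrt{m/(NT)}$ for a small constant $c_0$, and define $\Lambda_\pm\in[1/2,1]$ by $2e^{-\Lambda_\pm}-1=\pm u$. For $\epsilon\in\{+,-\}^m$, let $P_\epsilon\in\mathcal P_s$ give each system an independent uniform type $j$ and the rate $\Lambda_{\epsilon_j}q_j$.

By (19), action $a$ has expected cost $\epsilon_jua$ for type $j$. Call $a=1$ *wrong* if $\epsilon_j=+$, and call $a=0$ *wrong* otherwise. Up to a constant that does not depend on the policy, a system's expected cost is $u$ times its expected number of wrong actions.

Draw $\epsilon$ uniformly. Fix a system, and condition on all types and on the signs of all types other than its own. If $n$ systems have its type, the two possible laws of the data have Kullback–Leibler divergence at most $CnTu^2$. We have $\mathbb En\le1+N/m\le2N/m$. For small $c_0$, Pinsker's and Jensen's inequalities show that each action of $\pi$ is wrong with probability at least $1/4$.

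A competitor who knows $\epsilon$ can follow $\pi$ before epoch $t_1=\lceil T/2\rceil$. It then assigns system $i$ the type $j$ for which $q_j\log2$ is nearest to $K_{i,t_1}/t_1$. For the true type, the mean squared distance between these two vectors is at most $3/T$. For large $L$, the assignment is thus correct with probability at least $7/8$.

From then on, the competitor always stocks if the assigned sign is negative, and never orders otherwise. A leftover unit stays for at most $1/(1-e^{-1/2})<3$ epochs on average. In the remaining $n_0=\lfloor T/2\rfloor$ epochs, the competitor therefore takes at most $n_0/8+3$ wrong actions on average. Consequently,
$$\mathbb E_\epsilon R_{P_\epsilon}(\pi)\ge u\,(n_0/8-3)\ge cuT,$$
which proves (i).

**(ii)** Repeat the argument with $m=1$ and $u=c_0/\sqrt T$. Only the system's own data enter the testing bound.

**(iii)** We use moment matching [23]. Let the total rates $\Lambda_i$ be independent with a law $G$ on $[1/2,1]$, and split each equally over the streams. The split of the counts carries no information. Write $y=e^{-\Lambda}$ and $n=T-1$.

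Consider a system with no demand in period 1. Until its first demand, a policy is described by the first epoch at which it stocks. After that demand the stock is zero under every policy. Hence, on the event $K_{i,1}=0$,
$$\mathbb P(K_{i,1}=0)\,\big[Q^i_1(0,1)-Q^i_1(0,0)\big]=\max_{1\le\tau\le n}\sum_{t=1}^\tau b_t,\qquad b_t=\int y^t(2y-1)\,dG. \tag{24}$$
The sequence $2^tb_t$ is nondecreasing, since its increments are $\int(2y)^t(2y-1)^2dG$. So its weighted averages $(1-2^{-\tau})^{-1}\sum_{t\le\tau}b_t$ are nondecreasing too. It follows that (24) has the sign of $G(\psi)=\sum_{t\le n}b_t$ and at least half its absolute value, where
$$\psi(\Lambda)=(2y-1)\sum_{t=1}^ny^t=-y+\sum_{t=2}^ny^t+2y^{n+1}.$$

Let $m$ be the least integer with $m^m\ge N$. Then $m\sim\log N/\log\log N$, and $2\le m\le n$ for large $N$. Let $U_+$ and $U_-$ put mass $2^{1-m}\binom mj$ on $1/2+j/(2m)$, for even and for odd $j\in\{0,\dots,m\}$ respectively. Then
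$$(U_+-U_-)(y^t)=2^{1-m}e^{-t/2}\big(1-e^{-t/(2m)}\big)^m>0.$$
Keeping only the terms $t=1$ and $t=m$ gives, for large $m$,
$$(U_+-U_-)(\psi)\ge2^{1-m}\big[(e^{-1/2}-e^{-1})^m-(2m)^{-m}\big]\ge10^{-m}.$$

On $[1/2,1]$ we have $|\psi|\le0.41$, $\psi(1/2)>0.12$ and $\psi(1)<-0.09$. By continuity there is a point mass $U_0$ on this interval such that the laws $G_\pm=0.1\,U_\pm+0.9\,U_0$ satisfy $G_\pm(\psi)=\pm\beta$, with $\beta\ge10^{-m}/20$. Each has fewer than $\log N$ atoms, so both resulting priors lie in $\mathcal P_s$.

The $m$th derivative of the Poisson mass function in its mean has sum norm at most $2^m$. Integration against $U_+-U_-$ is, up to sign, $2^{1-m}$ times an $m$th difference with step $1/(2m)$. Thus one system's first count has laws under $G_+$ and $G_-$ within total variation $0.1(2m)^{-m}$. The first counts of the other $N-1$ systems together have laws within total variation $0.1$.

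Given $K_{i,1}=0$, the two probabilities of a suboptimal first action therefore sum to at least $0.9$. By (3) and (24), the regrets under the two priors sum to at least $0.45\beta$. Since $\log10<3$, part (iii) follows. ∎
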